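# Optimal Proximal Inference with ReLU Networks via Multiscale Moment Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal inference identifies causal effects under unmeasured confounding through a *bridge function*, which solves an ill-posed integral equation. Neural Maximum Moment Restriction (NMMR) fits this function with a neural network and a fixed kernel, and its authors suggested that the fit is likely $\sqrt n$-consistent. We ask how much ill-posedness survives when the true bridge is itself a ReLU network of fixed size. Under smoothness and completeness conditions on the proxies, the worst-case $L^2$ error of NMMR is an exact power of $n$, with an exponent that depends only on the network class. For one hidden layer of $m\ge2$ units with interior kinks, the rate is $n^{-3/(8m-4)}$ in every dimension, and no estimator of the bridge does better. NMMR passes this rate on to the dose–response curve, but there the loss is avoidable. We introduce a multiscale version of the NMMR objective that estimates the curve at the minimax rate $\sqrt{\log n/n}$, whatever the width and depth. No link condition, source condition or treatment bridge function is needed.

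## 1 Introduction

A central goal of causal inference is to learn the dose–response curve $a\mapsto\mathbb E[Y^a]$, the mean outcome if every unit received treatment $a$. When a confounder $U$ is unmeasured, adjusting for the measured covariates $X$ does not recover this curve. *Proximal inference* recovers it from two proxies for $U$, called $W$ and $Z$ (Miao et al., 2018). One solves an integral equation for a bridge function $h^*(a,w,x)$ and then averages over $(W,X)$.

Kompa et al. (2022) proposed NMMR, which trains a neural network on a kernel U-statistic or V-statistic that measures violations of the integral equation. They bound the error in a weak distance defined by the kernel. They note that such a bound transfers to the bridge when a measure of ill-posedness $\tau$ is finite, and they suggest that the estimator is likely $\sqrt n$-consistent.

Unrestricted bridge functions can be estimated only slowly, so the most favorable case for this suggestion is a true bridge that is exactly a network of known, fixed size. The model then has finitely many parameters, and in ordinary regression it could be learned at the parametric rate up to a logarithm. *Does a finite ReLU network remove the ill-posedness, and if it does not, must the causal estimate suffer?* In this work we show that the answer to both questions is no. Our contributions are as follows.

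- For every ReLU architecture, NMMR estimates smooth averages of the dose–response curve at rate $n^{-1/2}$.
- For the bridge itself, each network class has its own rational exponent, shared by all designs that satisfy our assumptions. We compute it for one hidden layer and prove a matching minimax lower bound.
- NMMR estimates the dose–response curve at a polynomially suboptimal rate, with either statistic.
- A new estimator, *multiscale NMMR*, attains the minimax rate for the curve at any depth.

## 2 Background: Proximal Inference and NMMR

Write $B=(W,X)$, $V=(A,B)$ and $S=(A,X,Z)$. The treatment $A$ is scalar, $V$ takes values in $Q=[-1,1]^d$ with $d\ge2$, and $Z$ is Euclidean. A bridge function satisfies
$$\mathbb E[Y-h^*(V)\mid S]=0 .$$
For any $h$, put $\psi_h(a)=\mathbb E[h(a,B)]$. Our target is $\psi=\psi_{h^*}$, which equals $\mathbb E[Y^a]$ under the identification conditions of Miao et al. (2018). The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure.

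Let $k$ be a Gaussian kernel with a fixed length scale, $\mathcal K$ its reproducing kernel Hilbert space, and $\phi(S)=k(S,\cdot)$, so that $\|\phi(S)\|=1$. Define
$$\mu(f)=\mathbb E[f(V)\phi(S)],\qquad \|f\|_k=\|\mu(f)\|,\qquad R_k(h)=\big\|\mathbb E[(Y-h(V))\phi(S)]\big\|^2 .$$
Then $\|h-h'\|_k$ is the distance $d_k(h,h')$ of Kompa et al.

We call the law of $(U,A,W,X,Z)$ the *design*. We make two assumptions about it.

**Assumption 1 (smooth proxies).** $W\perp(A,Z)\mid U,X$. The conditional densities $p(v\mid z)$ and $p(w\mid u,x)$ are $C^\infty$ in their first argument on the corresponding cubes, and each derivative is bounded uniformly in all arguments.

It follows that $\Phi(v)=\int p(v\mid z)\,\phi(a,x,z)\,dP(z)$ is a $C^\infty$ map from $Q$ to $\mathcal K$, and that $\mu(f)=\int_Qf\Phi$. For $g\in\mathcal K$, let
$$\Phi_g(v)=\langle\Phi(v),g\rangle=p(v)\,\mathbb E[g(S)\mid V=v].$$

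**Assumption 2 (smooth completeness).** For every integer $s\ge0$, the functions $\Phi_g$, $g\in\mathcal K$, are dense in $C^s(Q)$.

Assumption 2 forces $p(v)>0$ on $Q$. Ordinary completeness (Assumption 4 of Kompa et al.) says that the same functions are dense in $L^2$, so Assumption 2 extends completeness from functions to Schwartz distributions. It is qualitative and prescribes no decay rate for singular values. Section 6 gives an example.

**Networks.** We consider classes $\mathcal H=\{h_\theta:\theta\in\Theta\}$ of two kinds.

- A *ball class* consists of the ReLU networks of one fixed feed-forward architecture with an affine output layer, where $\Theta$ is a closed Euclidean ball centered at $0$. Convolutions and max-pooling are allowed. The ball corresponds to the bounded weight penalty in Theorem 1 of Kompa et al.
- The *shallow class* $\mathcal H_m$ consists of the functions
$$c_0+\sum_{j=1}^mc_j(\omega_j\cdot v-\beta_j)_+,\qquad |c_j|\le1,\quad|\omega_j|=1,\quad|\beta_j|\le\tfrac12 .$$
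The bound on $\beta_j$ makes every kink cross the interior of $Q$.

We say that $\mathcal H$ *contains $m$ units* if, for some $\gamma>0$ and every coordinate $v_i$, it contains all functions $\sum_{j=1}^mc_j(v_i-\beta_j)_+$ with $|c_j|\le\gamma$ and $|\beta_j|\le1/2$. The class $\mathcal H_m$ does. A fully connected ball class with $L$ hidden layers of width $m_0\ge3$ contains $\max\{m_0,(m_0-2)L\}$ units. For the second count, use two units per layer to carry the input and a running sum, each shifted to be positive, and rescale the layers to fit in the ball.

**The model.** Fix a design. Let $\mathcal P$ be the set of laws with this design that satisfy $Y\perp Z\mid A,U,X$, have a bridge $h^*\in\mathcal H$, and obey the tail bound
$$\mathbb E[e^{|Y|/y_0}\mid A]\le2. \tag{1}$$
We take $y_0$ large enough that $\mathcal P$ contains, for each $h\in\mathcal H$, the law
$$P_h:\qquad Y=\bar h+G,\qquad \bar h=\int h(A,w,X)\,p(w\mid U,X)\,dw, \tag{2}$$
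where $G\sim N(0,1)$ is independent of the design. By Assumption 1, $h$ is a bridge function under $P_h$.

**NMMR.** Given $n$ independent observations, put $r_i=Y_i-h_\theta(V_i)$ and $k_{ij}=k(S_i,S_j)$. An *NMMR estimator* $\hat h=h_{\hat\theta}$ is any measurable choice that comes within $1/n$ of minimizing, over $\Theta$, one of
$$\frac1{n(n-1)}\sum_{i\ne j}r_ir_jk_{ij}+\lambda|\theta|^2,\qquad \frac1{n^2}\sum_{i,j}r_ir_jk_{ij}+\lambda|\theta|^2 .$$
The estimated curve is $\hat\psi(a)=n^{-1}\sum_i\hat h(a,B_i')$, where $B_1',\dots,B_n'$ is a held-out sample. All our results on NMMR cover both objectives.

## 3 Related Work

Kernel moment losses were developed for instrumental variables by Zhang et al. (2023) and for proximal inference by Mastouri et al. (2021). Rates for the bridge are usually derived from a quantitative assumption about ill-posedness. Dikkala et al. (2020) and Kallus et al. (2021) use a measure such as $\tau$. Chen and Reiss (2011) use link conditions, as do Kim et al. (2025) for neural features. Bennett et al. (2023) and Olivas-Martinez and Rotnitzky (2025) use source conditions. We instead derive the degree of ill-posedness from the network class. Li et al. (2026) obtain the $\sqrt n$ rate for the kernel V-statistic in twice differentiable parametric models with a unique parameter and a nonsingular Hessian. ReLU classes do not meet these conditions.

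For the proximal dose–response curve, Ham et al. (2026) develop inference at rate $n^{-2/5}$ for twice differentiable curves. They assume that a second, *treatment* bridge function exists. A condition of this type is necessary for regular $\sqrt n$ estimation of linear functionals when the outcome bridge is unrestricted (Severini and Tripathi, 2012). Our model restricts the outcome bridge and dispenses with the second one, so neither model contains the other.

Alberti et al. (2020) prove stability of inverse problems on finite-dimensional manifolds when the differential is injective. Cârstea (2026) deduces Hölder stability, with an unspecified exponent, from uniqueness in real-analytic families. The difficulty in our setting comes from kinks that collide, where the parametrization is singular.

Our proofs borrow several ideas. The number $2m-1$ that drives our shallow rate also governs finite mixtures (Heinrich and Kahn, 2018), and the use of Newton interpolation to compare moments follows Wu and Yang (2020). Finitely many moments are known to determine a polytope (Gravin et al., 2012), and low-order Gaussian moments control bias-free shallow ReLU networks (Diakonikolas and Kane, 2024). Deriving rates from a modulus of continuity goes back to Donoho and Liu (1991). Maximizing normalized residuals over intervals is an established device in testing and regression (Dümbgen and Spokoiny, 2001; Armstrong, 2014; Grasmair et al., 2018). To our knowledge, the stability inequalities for networks and the rates below are new.

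## 4 Our Method: Multiscale NMMR

The integral equation blurs the bridge in $w$, because $W$ is a noisy proxy. It does not blur it in $a$, because $A$ is one of the conditioning variables. A fixed kernel blurs in both directions, and so it discards information about the dose–response curve. We restore this information by evaluating the NMMR loss on treatment intervals of all sizes.

Let $\delta_n=\log n/n$, and let $\mathcal I_n$ be the set of dyadic subintervals of $[-1,1]$ of length at least $\delta_n$. A *multiscale NMMR estimator* $\tilde h$ comes within $\delta_n$ of minimizing
$$\mathcal L(\theta)=\max_{I\in\mathcal I_n}\ \frac1{|I|\,n^2}\sum_{i,j:\ A_i,A_j\in I}r_ir_jk_{ij}\;+\;\lambda|\theta|^2$$
over $\Theta$. The curve $\tilde\psi$ is computed from $\tilde h$ and the held-out sample as before.

After sorting the data by treatment, the inner sums use diagonal blocks of the kernel matrix that NMMR already computes. The method needs no knowledge of the design and introduces no bandwidth, and $\lambda=0$ is allowed. Table 1 compares it with NMMR.

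**Table 1.** Worst-case $L^2$ error over $\mathcal H_m$, for $m\ge3$ and $\lambda=O(1/n)$.

| Estimand | Method | Rate | Minimax optimal |
|---|---|---|---|
| Bridge | NMMR (U or V) | $n^{-3/(8m-4)}$ | Yes |
| Dose–response curve | NMMR (U or V) | $n^{-3/(8m-4)}$ | No |
| Dose–response curve | Multiscale NMMR | $\sqrt{\log n/n}$ | Yes |

## 5 Convergence Rates

In this section Assumptions 1 and 2 hold, $\mathcal H$ is a class of either kind, and $\mathcal F=\{h-h':h,h'\in\mathcal H\}$. Constants $c,C>0$ may depend on the design, the kernel, $\mathcal H$, $y_0$ and the constant in the condition on $\lambda$. Bounds hold for all large $n$ unless stated otherwise.

**Theorem 1 (smooth averages).** *There are $s$ and $C$ such that*
$$\Big|\int_Qf\varphi\Big|\le C\,\|\varphi\|_{C^s}\,\|f\|_k\qquad\text{for all }f\in\mathcal F,\ \varphi\in C^s(Q). \tag{3}$$
*Consequently, if $\lambda=O(1/n)$, then for every weight $\pi\in C^s[-1,1]$,*
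$$\sup_{\mathcal P}\mathbb E\Big|\int\pi(a)\{\hat\psi(a)-\psi(a)\}\,da\Big|\le C\|\pi\|_{C^s}\,n^{-1/2}.$$

Thus NMMR estimates the mean outcome under any smooth randomized dosing policy at the parametric rate. The bridge is harder to estimate.

**Theorem 2 (the bridge).**

*(a) There is a rational number $\kappa\in(0,1]$, determined by $\mathcal H$ alone, such that for $\lambda=O(1/n)$,*
$$\sup_{\mathcal P}\mathbb E\|\hat h-h^*\|_2\asymp n^{-\kappa/2}.$$

*(b) If $\mathcal H$ contains $m\ge2$ units, every estimator of $h^*$ has worst-case expected $L^2$ error at least $c\,n^{-3/(8m-4)}$.*

*(c) For $\mathcal H=\mathcal H_m$ with $m\ge2$, $\kappa=3/(4m-2)$.*

The strength of the proxies and the length scale of the kernel therefore affect only the constants. Part (b) rules out uniform $\sqrt n$-consistency already for a two-unit bridge, where the best rate is $n^{-1/4}$. It applies to all estimators, including networks that grow with $n$. Its proof also shows that
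$$\tau=\sup_{h\in\mathcal H}\frac{\|h-h^*\|_{L^2(P)}}{\|\mathbb E[h-h^*\mid S]\|_{L^2(P)}}$$
is infinite at $h^*=0$ as soon as $\mathcal H$ contains three units.

**Theorem 3 (the curve, by NMMR).**

*(a) If $\mathcal H=\mathcal H_m$, $m\ge2$ and $\lambda=O(1/n)$, then*
$$\sup_{\mathcal P}\mathbb E\|\hat\psi-\psi\|_2\asymp n^{-3/(8m-4)}.$$
*For any other class containing $m\ge2$ units, the lower bound holds for infinitely many $n$.*

*(b) If $\mathcal H$ contains $m\ge3$ units and $n\lambda\to\infty$, then $\sup_{\mathcal P}\mathbb E\|\hat\psi-\psi\|_2\ge c\,n^{-3/(4m-4)}$.*

These lower bounds hold for every NMMR estimator, including exact minimizers. At width 80, the value selected in the Demand experiment of Kompa et al., the exponent in (a) is $1/212$. Part (b) shows that heavier weight decay does not restore a near-parametric rate.

**Theorem 4 (the curve, by multiscale NMMR).** *Let $\lambda=O(\delta_n)$. If (1) holds and there is a bridge $h^*\in L^2(Q)$, not necessarily in $\mathcal H$, then*
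$$\mathbb E\|\tilde\psi-\psi\|_2\le C\Big(\sqrt{\log n/n}+\inf_{h\in\mathcal H}\|h-h^*\|_2\Big).$$
*If $\mathcal H$ contains three units, every estimator of $\psi$ has worst-case expected $L^2$ error over $\mathcal P$ at least $c\sqrt{\log n/n}$.*

See Appendix A for the proofs. The common ingredient is that a ReLU network is a spline with boundedly many pieces, so finitely many moments control its integrals against all smooth functions. A cluster of $2m$ kinks of width $\epsilon$ can have $L^2$ norm of order $\epsilon^{3/2}$ while these moments are $O(\epsilon^{2m-1})$. No method can detect such a cluster in the $w$ direction, but averaging over $W$ nearly removes it. A cluster in the $a$ direction survives the averaging, and the multiscale loss detects it where a fixed kernel does not.

## 6 Example

Suppose there is no $X$ and $U$ is uniform on $[-1,1]^{d-1}$. Given $U=u$, let $A,W,Z$ be independent, with
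$$p(a\mid u)=\tfrac12\big(1+\tfrac12a|u_1|\big),\qquad p(w\mid u)\propto e^{u\cdot w-|w|^2/2}\ \text{ on }[-1,1]^{d-1},\qquad Z\sim N(u,I).$$
Both proxies are Gaussian measurements of $U$, with $W$ truncated to the cube. Give $k$ length scale 1.

**Proposition 5.**

*(a) This design satisfies Assumptions 1 and 2.*

*(b) It has no treatment bridge. That is, for no continuous $\pi\not\equiv0$ is there an integrable $q^*(S)$ with $\mathbb E[q^*(S)\mid V]=\pi(A)/p(A\mid W)$.*

*(c) Let $d=2$ and change the law of $W$ to $p(w\mid u)\propto e^{u\vartheta(w)}$, where $\vartheta(w)=\operatorname{sign}(w)e^{-1/|w|}$. Then Assumption 1 and ordinary completeness hold, but the minimax $L^2$ error for the bridge over $\mathcal H_2$ is at least $c(\log n)^{-3/2}$.*

Parts (a) and (b) show that Theorems 1 and 4 apply to designs outside the scope of doubly robust theory. Part (c) shows that ordinary completeness cannot replace Assumption 2 in Theorem 2.

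## 7 Conclusion

We have determined how a finite ReLU network interacts with the ill-posedness of proximal inference. Our results have several limitations. They are worst-case asymptotic statements about near-global minimizers, and we report no experiments. The constants are not explicit and may be very large for wide networks or weak proxies. The upper bounds require a fixed architecture and a scalar treatment, and we do not analyze kernels whose length scale shrinks with $n$. For ball classes we prove that $\kappa$ exists and bound it from above, but its exact value remains open.

In summary, the bridge can be learned only at a rate that deteriorates as the network grows, whereas the dose–response curve can be learned at the parametric rate up to a logarithm. NMMR with a fixed kernel misses this rate, and its multiscale version attains it.

## Appendix A: Proofs

We use three properties shared by both kinds of network class.

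- **(N1)** $\Theta$ is compact and semialgebraic, and $h_\theta(v)$ is semialgebraic and Lipschitz on $\Theta\times Q$. If $h\in\mathcal H$ and $0\le t\le1$, then $th\in\mathcal H$.
- **(N2)** There is $N$ such that every $f\in\mathcal F$, and every slice $f(a,\cdot)$, is *$N$-piecewise affine*. This means that its cube is a union of at most $N$ simplices with disjoint interiors, on each of which the function is affine. Indeed, the activation patterns cut the cube into boundedly many polytopes, each with boundedly many facets.
- **(N3)** Some $\theta_0$ minimizing $|\theta|^2$ on $\Theta$ has $h_{\theta_0}=0$. The Lipschitz constant of $h_\theta$ tends to $0$ as $|\theta|^2\to|\theta_0|^2$, because the output weights do.

We also use two inequalities for independent centered vectors $\xi_1,\dots,\xi_n$ in a separable Hilbert space.

- **Hoeffding** (Pinelis, 1994, Theorem 3.5). If $\|\xi_i\|\le H$, then $P(\|\sum\xi_i\|\ge t)\le2\exp\{-t^2/(2nH^2)\}$.
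- **Bernstein** (Pinelis and Sakhanenko, 1986). If $\mathbb E\|\xi_i\|^j\le\frac12j!\,\sigma^2H^{j-2}$ for all $j\ge2$, then $P(\|\sum\xi_i\|\ge t)\le2\exp\{-t^2/(2n\sigma^2+2Ht)\}$.

### A.1 Moments of piecewise affine functions

**Lemma 6.** *Let $TF=\sum_i\sum_{j<n_i}c_{ij}F^{(j)}(t_i)$, where $t_i\in[-R,R]$ and $\sum_in_i\le r$. Then*
$$|TF|\le C(r,R)\,\|F\|_{C^{r-1}[-R,R]}\,\max_{j<r}|T(t^j)| .$$

*Proof.* List each $t_i$ with multiplicity $n_i$ as $x_1,x_2,\dots$. The Hermite interpolant of $F$ at these nodes is
$$P(t)=\sum_jF[x_1,\dots,x_{j+1}]\prod_{i\le j}(t-x_i).$$
It has degree less than $r$, and $TF=TP$. The divided difference of order $j$ is bounded by $\|F^{(j)}\|_\infty/j!$. Hence the coefficients of $P$ are at most $C(r,R)\|F\|_{C^{r-1}}$. ∎

The constant does not depend on the $c_{ij}$ or on the spacing of the nodes.

**Lemma 7.** *Let $f$ be $N$-piecewise affine on $[-1,1]^D$ and zero outside it, and let $\omega$ be a unit vector. There is a set of at most $N(D+1)$ points in $[-\sqrt D,\sqrt D]$ with the following property. For every polynomial $P$ of degree at most $\ell$, the section integral $t\mapsto\int_{\{\omega\cdot v=t\}}fP$ is a polynomial of degree at most $\ell+D$ on each complementary interval.*

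*Proof.* Take the projections of all vertices onto $\omega$. It suffices to treat one simplex. As $t$ ranges over a complementary interval, the section of the simplex is empty or is a polytope with a fixed face lattice whose vertices are affine in $t$. Its barycentric subdivision therefore consists of $(D-1)$-simplices with vertices affine in $t$. The volume of each is the absolute value of a nonvanishing polynomial of degree at most $D-1$. The mean of $fP$ over each is a polynomial of degree at most $\ell+1$. ∎

**Lemma 8.** *For each $N$ and $D$ there are $r,s,C$ such that every $N$-piecewise affine $f$ on $[-1,1]^D$ satisfies*
$$\Big|\int f\varphi\Big|\le C\|\varphi\|_{C^s}M(f)\quad\text{for all }\varphi\in C^s,\qquad\text{where }M(f)=\max_{|\alpha|\le r}\Big|\int f(v)\,v^\alpha dv\Big| .$$

*Proof.* Put $r=N(D+1)^2$. For a unit vector $\omega$, define $TF=\int f(v)F^{(D+1)}(\omega\cdot v)\,dv$. Integrate first over sections and apply Lemma 7 with $P=1$. Integrating by parts $D+1$ times on each interval then shows that $T$ has the form in Lemma 6, with $n_i=D+1$. Also $|T(t^j)|\le CM(f)$ for $j<r$.

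For $\rho\ge0$, let $F$ be the $(D+1)$-fold integral from $0$ of $e^{-\mathrm i\rho t}$. Its $C^{r-1}$ norm on $[-\sqrt D,\sqrt D]$ is at most $C(1+\rho)^r$. By Lemma 6, the Fourier transform of $f$ at $\rho\omega$ is bounded by $C(1+\rho)^rM(f)$.

Put $s=r+D+1$. Extend $\varphi$ to a function supported in $[-2,2]^D$ with comparable $C^s$ norm. Its Fourier transform at $\rho\omega$ is bounded by $C\|\varphi\|_{C^s}(1+\rho)^{-s}$. Plancherel's identity completes the proof. ∎

### A.2 Smooth averages

**Lemma 9.** *Suppose $\mathbb EY^2<\infty$, whether or not a bridge exists. For every $\theta\in\Theta$,*
$$\mathbb E\|\hat h-h_\theta\|_k\le2R_k(h_\theta)^{1/2}+C(\lambda+1/n)^{1/2},\qquad \lambda\,\mathbb E\big[|\hat\theta|^2-|\theta|^2\big]\le2R_k(h_\theta)+C/n .$$
*The constant depends only on $\mathcal H$ and an upper bound for $\mathbb EY^2$.*

*Proof.* Let $e_n(h)=n^{-1}\sum_i(Y_i-h(V_i))\phi(S_i)$ and let $e(h)$ be its mean, so that $R_k(h)=\|e(h)\|^2$. Put $\zeta=\sup_h\|e_n(h)-e(h)\|$.

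At a fixed $h$, $\mathbb E\|e_n(h)-e(h)\|^2\le C/n$. By (N1) and Hoeffding's inequality, the norm of the increment of $e_n-e$ between $\theta$ and $\theta'$ is sub-Gaussian with scale $C|\theta-\theta'|/\sqrt n$. Chaining over the bounded finite-dimensional set $\Theta$ gives $\mathbb E\zeta\le Cn^{-1/2}$.

The V-statistic equals $\|e_n(h)\|^2$. The U-statistic, multiplied by $(n-1)/n$, equals $\|e_n(h)\|^2-n^{-2}\sum_ir_i^2$. In either case, for a fixed $\lambda'\in[\lambda/2,\lambda]$,
$$\|e_n(\hat h)\|^2+\lambda'|\hat\theta|^2\le\|e_n(h_\theta)\|^2+\lambda'|\theta|^2+\xi,\qquad \xi=\frac1n+\sup_{h}\frac1{n^2}\sum_ir_i^2 .$$
Since $\mathbb E\xi\le C/n$, taking expectations proves the second claim. The first follows from
$$\|\hat h-h_\theta\|_k\le\|e(\hat h)\|+\|e(h_\theta)\|\le2\|e(h_\theta)\|+2\zeta+(C\lambda+\xi)^{1/2}.\qquad∎$$

**Proof of Theorem 1.** Take $r,s,C$ from Lemma 8 with $D=d$. By Assumption 2, for each $|\alpha|\le r$ there is $g_\alpha\in\mathcal K$ with $\|\Phi_{g_\alpha}-v^\alpha\|_{C^s}\le1/(2C)$. Since $\int f\Phi_g=\langle\mu(f),g\rangle$, Lemma 8 gives
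$$M(f)\le\max_\alpha\|g_\alpha\|\,\|f\|_k+\tfrac12M(f)\qquad(f\in\mathcal F).$$
Conversely, apply Lemma 8 to $\varphi=\Phi_g$ with $\|g\|\le1$. These functions are bounded in $C^s$, so $\|f\|_k\le CM(f)$. Thus
$$cM(f)\le\|f\|_k\le CM(f)\qquad(f\in\mathcal F), \tag{4}$$
and Lemma 8 yields (3).

On $\mathcal P$ we have $R_k(h^*)=0$. Lemma 9 and the independence of the held-out sample give
$$\mathbb E\|\hat h-h^*\|_k\le Cn^{-1/2},\qquad\mathbb E\|\hat\psi-\psi_{\hat h}\|_2\le Cn^{-1/2}. \tag{5}$$
Now apply (3) with $\varphi(a,b)=\pi(a)p(b)$. ∎

### A.3 The sharp stability inequality for one hidden layer

**Lemma 10.** *For $\mathcal H=\mathcal H_m$ with $m\ge2$, every $f\in\mathcal F$ satisfies $\|f\|_2\le C\|f\|_k^{3/(4m-2)}$.*

*Proof.* Put $q=2m-1$ and $\eta=\|f\|_k$. By (3) and boundedness we may assume $0<\eta\le1$. Write
$$f=c_0+\sum_{i=1}^{2m}c_i(\omega_i\cdot v-\beta_i)_+,\qquad|c_i|\le2 .$$
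By compactness, it suffices to prove the bound when $(\omega_i,\beta_i)_i$ lies in a small neighborhood of an arbitrary fixed configuration. Group the indices according to their hyperplane $\Gamma$ in that configuration, and let $I_\Gamma$ denote a group.

*Step 1: isolate a group.* Each $\Gamma$ contains an interior point of $Q$ that lies on none of the other hyperplanes. Choose orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ centered there, with $\Gamma=\{t=0\}$. Choose $\delta>0$ so that the cylinder $\{|t|\le2\delta,\ |y|\le\delta\}$ lies in $Q$ and misses the other hyperplanes.

In a small enough neighborhood of the configuration, kink $i$ misses the cylinder if $i\notin I_\Gamma$. If $i\in I_\Gamma$, it is the graph $t=\ell_i(y)$ of an affine function with $|\ell_i|\le\delta$ on $\{|y|\le\delta\}$. Using $(-u)_+=u_+-u$, we can write
$$f=f_0+\sum_\Gamma f_\Gamma,\qquad f_\Gamma=\sum_{i\in I_\Gamma}\tilde c_i\,(t-\ell_i(y))_+,\qquad|\tilde c_i|\le2 .$$
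Here $f_0$ is affine and each $f_\Gamma$ is written in its own coordinates. On the cylinder of $\Gamma$, the function $f-f_\Gamma$ is affine.

*Step 2: bound the moments of the group.* For $j\le q$, let $P_j(y)=\sum_{i\in I_\Gamma}\tilde c_i\ell_i(y)^j$. Let $\chi$ be smooth, equal to $1$ on $[-\delta,\delta]$ and supported in $(-2\delta,2\delta)$. Let $\chi_0\ge0$ be smooth, nonzero and supported in $\{|y|<\delta\}$. Apply (3) to $\varphi=\partial_t^2[\chi(t)t^j]\,\chi_0(y)y^\alpha$. Integration by parts in $t$ gives
$$\Big|\int P_j(y)\,\chi_0(y)\,y^\alpha dy\Big|\le C\eta\qquad(|\alpha|\le q).$$
The Gram matrix of these monomials under the weight $\chi_0$ is invertible, so all coefficients of $P_j$ are $O(\eta)$. Hence $|P_j(y)|\le C\eta$ throughout $Q$. Also $|\ell_i(y)|\le R$ there, for a fixed $R$. The group has at most $q+1$ members, so Lemma 6 gives
$$\Big|\sum_{i\in I_\Gamma}\tilde c_iF(\ell_i(y))\Big|\le C\eta\,\|F\|_{C^q[-R,R]} . \tag{6}$$

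*Step 3: smooth the ReLU.* Let $\sigma$ be a smooth function with $\sigma(u)=u_+$ for $|u|\ge1$. For $0<\rho\le1$, apply (6) to $F(u)=\rho\,\sigma((t-u)/\rho)$. This function has $C^q$ norm at most $C\rho^{1-q}$. It differs from $(t-u)_+$ by at most $C\rho$, and only when $|t-u|<\rho$. With $\rho_0(v)=\min\{1,\min_{i\in I_\Gamma}|t-\ell_i(y)|\}$, we obtain
$$|f_\Gamma(v)|\le C\eta\rho^{1-q}+C\rho\,\mathbf 1\{\rho_0(v)<\rho\}.$$
Put $\epsilon=\eta^{1/q}$ and take $\rho=\max\{\epsilon,\rho_0(v)\}$. Then
$$|f_\Gamma(v)|\le C\epsilon\min\{1,(\epsilon/\rho_0(v))^{q-1}\}. \tag{7}$$
Since $q\ge3$, squaring and integrating in $t$ and then in $y$ gives $\|f_\Gamma\|_2^2\le C\epsilon^3$.

*Step 4: bound the affine part.* Fix a ball in $Q$ at positive distance from every $\Gamma$, and shrink the neighborhood so that all kinks stay a fixed distance from it. By (7), $|f-f_0|\le C\eta$ on this ball. Apply (3) to a fixed nonnegative bump on the ball multiplied by each of $1,v_1,\dots,v_d$. As in Step 2, the coefficients of $f_0$ are $O(\eta)$. Therefore $\|f\|_2\le C\epsilon^{3/2}=C\eta^{3/(2q)}$. ∎

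### A.4 Rates for NMMR

For a seminorm $\|\cdot\|_*\le C\|\cdot\|_2$, define its modulus by
$$\Omega_*(\eta)=\max\{\|f\|_*:f\in\mathcal F,\ \|f\|_k\le\eta\}.$$
The next lemma shows that NMMR actually makes errors of the size that the modulus permits.

**Lemma 11.** *Let $\lambda=O(1/n)$. There is $C_0$ such that for every $K\ge C_0$ there is $c_K>0$ with*
$$\sup_{\mathcal P}\mathbb E\|\hat h-h^*\|_*\ge c_K\big\{\Omega_*(Kn^{-1/2})-\Omega_*(C_0n^{-1/2})\big\}$$
*for all large $n$.*

*Proof.* We first show that the bounded set
$$\mathcal C=\{\mu(f)/\eta:\ f\in\mathcal F,\ \eta>0,\ \|f\|_k\le\eta\}$$
is totally bounded. Let $\Pi_j$ be finite-rank orthogonal projections that converge strongly to the identity on $\mathcal K$. Each derivative of $\Phi$ has compact range, so $\|(\mathrm{Id}-\Pi_j)\Phi\|_{C^s}\to0$. By (3),
$$\|(\mathrm{Id}-\Pi_j)\mu(f)\|\le C\,\|(\mathrm{Id}-\Pi_j)\Phi\|_{C^s}\,\|f\|_k .$$
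Thus $\Pi_j\to\mathrm{Id}$ uniformly on $\mathcal C$, which proves total boundedness.

Each element of $\mathcal C$ equals $\mathbb E[g(S)\phi(S)]$ for a bounded function $g$, namely $\mathbb E[f(V)\mid S]/\eta$. Choose a finite $(1/K)$-net in $\mathcal C$ and let $\mathcal G$ be a corresponding finite set of functions. This set does not depend on $n$.

Let $f=h_1-h_0$ attain $\Omega_*(Kn^{-1/2})$. There is $g\in\mathcal G$ with
$$\big\|\mu(f)-Kn^{-1/2}\,\mathbb E[g(S)\phi(S)]\big\|\le n^{-1/2}.$$
Let $P'$ be the law with $Y=\bar h_0+Kn^{-1/2}g(S)+G$. It need not belong to $\mathcal P$. Under $P'$ we have $R_k(h_1)\le1/n$, and for large $n$ the moment $\mathbb EY^2$ is bounded independently of $K$. By Lemma 9 and Markov's inequality, the event
$$E=\{\|\hat h-h_1\|_k\le C_0n^{-1/2}\}$$
has probability at least $1/2$ under $P'$, with $C_0$ independent of $K$.

Include the latent variables in the sample. The $n$-sample likelihood ratio of $P'$ to $P_{h_0}$ has second moment
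$$\big(\mathbb E\,e^{K^2g(S)^2/n}\big)^n\le e^{K^2\|g\|_\infty^2}.$$
By Cauchy–Schwarz, $E$ has probability at least $c_K=\frac14\min_{g\in\mathcal G}e^{-K^2\|g\|_\infty^2}$ under $P_{h_0}$. On $E$, the triangle inequality gives $\|\hat h-h_0\|_*\ge\|f\|_*-\Omega_*(C_0n^{-1/2})$. ∎

Our explicit lower bounds use finite differences of the ReLU. For an integer $q\ge2$ and $0<\epsilon\le1/(2q)$, let
$$\Delta_{q,\epsilon}(t)=\gamma\,2^{-q}\sum_{j=0}^q(-1)^j\binom qj(t-j\epsilon)_+ .$$
This function is supported on $[0,q\epsilon]$, and by scaling $\|\Delta_{q,\epsilon}\|_2=c\,\epsilon^{3/2}$. Let $\Psi$ be a smooth function on $[-1,1]$ with values in $\mathbb R$ or $\mathcal K$, and let $\Psi_2''=\Psi$. Two integrations by parts give
$$\int\Delta_{q,\epsilon}\Psi=\gamma\,2^{-q}\sum_{j=0}^q(-1)^j\binom qj\Psi_2(j\epsilon),\qquad\text{so}\qquad\Big\|\int\Delta_{q,\epsilon}\Psi\Big\|\le C\epsilon^q\,\|\Psi^{(q-2)}\|_\infty . \tag{8}$$
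Suppose $\mathcal H$ contains $m$ units. Separating even and odd $j$ shows that $\Delta_{2m-1,\epsilon}(v_i)\in\mathcal F$ for every coordinate $v_i$. If $m\ge3$, then also $\Delta_{m-1,\epsilon}(v_i)\in\mathcal H$.

**Proof of Theorem 2.** *(a)* Let $f=h_\theta-h_{\theta'}$. We claim that $\int f^2$ and each $\int fv^\alpha$ are semialgebraic functions of $(\theta,\theta')$. On a simplex where $f$ is affine, each integral equals the volume times a polynomial in the vertices and in the values of $f$ at the vertices. By (N2), the statement "the integral equals $t$" says that there exist at most $N$ simplices tiling $Q$, with $f$ affine on each, for which these expressions sum to $t$. By (N1) this is a first-order formula over the real field, and the Tarski–Seidenberg theorem proves the claim.

It follows that
$$\Omega_0(\eta)=\max\{\|f\|_2:f\in\mathcal F,\ M(f)\le\eta\}$$
is semialgebraic. Its definition involves neither the design nor the kernel. By Lemma 8, $M(f)=0$ implies $f=0$, so compactness gives $\Omega_0(\eta)\to0$ as $\eta\to0$. Scaling a nonzero network gives $\Omega_0(\eta)\ge c\eta$ for small $\eta$. A positive semialgebraic function is asymptotic at $0$ to a constant times a rational power, by its Puiseux expansion (Bochnak et al., 1998). Hence $\Omega_0(\eta)\sim c\eta^\kappa$ with $\kappa\in\mathbb Q\cap(0,1]$.

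By (4), the modulus $\Omega_2$ of $\|\cdot\|_2$ satisfies $\Omega_2(\eta)\asymp\eta^\kappa$ for $\eta\le1$, and $\Omega_2(\eta)\le C\eta^\kappa$ for all $\eta$. The upper bound in (a) follows from (5) and Jensen's inequality. The lower bound follows from Lemma 11 with a large fixed $K$.

*(b)* Put $q=2m-1$ and choose $h_0,h_1\in\mathcal H$ with $h_1-h_0=\Delta_{q,\epsilon}(w_1)$. Apply (8) to the conditional density of $W_1$ given $(U,X)$. This gives $|\bar h_1-\bar h_0|\le C\epsilon^q$. The Kullback–Leibler divergence between $P_{h_0}^n$ and $P_{h_1}^n$ is therefore at most $Cn\epsilon^{2q}$, which is bounded for $\epsilon=n^{-1/(2q)}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives expected error at least $c\epsilon^{3/2}=c\,n^{-3/(8m-4)}$.

The same calculation with $h=\Delta_{2,\epsilon}(w_1)$ and $h^*=0$ gives $\tau\ge c\epsilon^{3/2}/\epsilon^2$ for all small $\epsilon$. Hence $\tau=\infty$ when $\mathcal H$ contains three units.

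*(c)* Lemma 10 gives $\kappa\ge3/(4m-2)$. Parts (a) and (b) give the reverse inequality. ∎

**Proof of Theorem 3.** *(a)* Let $\Omega_\psi$ be the modulus of the seminorm $\|\psi_f\|_2\le C\|f\|_2$. For $f=\Delta_{q,\epsilon}(a)$ we have $\psi_f=\Delta_{q,\epsilon}$. Applying (8) to $\Psi(a)=\int\Phi(a,b)\,db$ gives
$$\|\Delta_{q,\epsilon}(a)\|_k\le C\epsilon^q. \tag{9}$$
Taking $q=2m-1$, we find that for small $\eta$,
$$c\,\eta^{3/(4m-2)}\le\Omega_\psi(\eta)\le C\eta^\kappa .$$
For $\mathcal H_m$ the two exponents agree. Theorem 2 and Lemma 11 then give the stated rate for $\psi_{\hat h}$. The held-out error in (5) is of smaller order, so the rate holds for $\hat\psi$.

For a general class, put $b_n=\Omega_\psi(C_0n^{-1/2})>0$. Choose an integer $j$ with $j^{\kappa/2}>2$ and set $K=C_0\sqrt j$. Suppose that $\Omega_\psi(Kn^{-1/2})\le2b_n$ for all large $n$. Applied at $jn$, this says $b_n\le2b_{jn}$. Iterating gives $b_{j^in}\ge2^{-i}b_n$ for all $i$, which contradicts $b_n\le Cn^{-\kappa/2}$. So for infinitely many $n$, the difference in Lemma 11 is at least $b_n\ge c\,n^{-3/(8m-4)}$.

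*(b)* Take the law (2) with $h^*=\Delta_{m-1,\epsilon}(a)$ and $\epsilon=n^{-1/(2m-2)}$. By (9), $R_k(0)=\|h^*\|_k^2\le C/n$. Lemma 9 at $\theta_0$ gives
$$\mathbb E\big[|\hat\theta|^2-|\theta_0|^2\big]\le C/(n\lambda)\to0 .$$
By (N3), the Lipschitz constant of $\hat h$, and hence that of $\hat\psi$, tends to $0$ in probability. On $[0,\epsilon]$ the true curve has the fixed slope $\gamma2^{1-m}$. With probability tending to one, $\psi-\hat\psi$ has slope at least $\gamma2^{-m}$ on this interval. Then $\|\hat\psi-\psi\|_2\ge c\epsilon^{3/2}=c\,n^{-3/(4m-4)}$. ∎

### A.5 Multiscale NMMR

Define
$$\|f\|_{\rm ms}=\max_{I\in\mathcal I_n}|I|^{-1/2}\,\big\|\mathbb E[f(V)\mathbf 1_I(A)\phi(S)]\big\| .$$
Since $p(v)$ is bounded, Cauchy–Schwarz gives $\|f\|_{\rm ms}\le C\|f\|_2$.

**Lemma 12.** *Every $f\in\mathcal F$ satisfies $\|\psi_f\|_2^2\le C(\|f\|_{\rm ms}^2+\delta_n)$.*

*Proof.* Take $r,s,C_1$ from Lemma 8 with $D=d-1$. Put
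$$\nu_\alpha(a)=\int f(a,b)\,b^\alpha db,\qquad\nu(a)=\max_{|\alpha|\le r}|\nu_\alpha(a)| .$$
By Assumption 2, choose $g_\alpha\in\mathcal K$ with $\|\Phi_{g_\alpha}-b^\alpha\|_{C^s(Q)}\le1/(4C_1)$. These functions depend on neither $f$ nor $n$. Lemma 8, applied to each slice $f(a,\cdot)$, gives
$$|\psi_f(a)|\le C\nu(a),\qquad\Big|\int f(a,b)\,\Phi_{g_\alpha}(a,b)\,db-\nu_\alpha(a)\Big|\le\frac{\nu(a)}4 . \tag{10}$$

By Lemma 7, $[-1,1]$ splits into boundedly many intervals $J$ on each of which every $\nu_\alpha$ is a polynomial of degree at most $\ell=r+d$. Let $\nu_J=\max_J\nu$. By the first part of (10), it suffices to bound $|J|\nu_J^2$ for each $J$.

Choose $\alpha$ with $\max_J|\nu_\alpha|=\nu_J$. Markov's inequality for polynomials gives $|\nu_\alpha'|\le2\ell^2\nu_J/|J|$ on $J$. So on a subinterval of length $|J|/(4\ell^2)$, the function $\nu_\alpha$ has constant sign and absolute value at least $\nu_J/2$. This subinterval contains a dyadic interval $I$ with $|I|\ge|J|/(16\ell^2)$.

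If $|I|<\delta_n$, then $|J|\nu_J^2\le C\delta_n$, because $\mathcal F$ is uniformly bounded. Otherwise $I\in\mathcal I_n$, and the second part of (10) gives
$$\frac{|I|\,\nu_J}4\le\Big|\int_I\!\int f\,\Phi_{g_\alpha}\,db\,da\Big|=\big|\mathbb E[f(V)\mathbf 1_I(A)g_\alpha(S)]\big|\le\|g_\alpha\|\,|I|^{1/2}\,\|f\|_{\rm ms}.$$
Hence $|J|\nu_J^2\le C\|f\|_{\rm ms}^2$. ∎

**Proof of Theorem 4.** Let $e_{n,I}(h)=n^{-1}\sum_i(Y_i-h(V_i))\mathbf 1_I(A_i)\phi(S_i)$. Because $A$ is a component of $S$, its mean is
$$e_I(h)=\mathbb E[(h^*-h)(V)\mathbf 1_I(A)\phi(S)].$$
The unpenalized loss is $\max_I|I|^{-1}\|e_{n,I}(h)\|^2$. Put
$$\zeta'=\sup_{h\in\mathcal H}\max_{I\in\mathcal I_n}|I|^{-1/2}\|e_{n,I}(h)-e_I(h)\| .$$

By (1) and the bound $P(A\in I)\le C|I|$, the centered summands satisfy Bernstein's condition with $\sigma^2=C|I|$ and $H=C$. Since $|I|\ge\delta_n$, for each fixed $(h,I)$ and each $u\ge1$,
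$$P\big(|I|^{-1/2}\|e_{n,I}(h)-e_I(h)\|>Cu\sqrt{\delta_n}\big)\le2n^{-u}.$$
Take a union bound over $\mathcal I_n$ and a $(1/n)$-net of $\Theta$, which together have polynomially many pairs. By (N1), passing from the net to $\Theta$ costs at most $C/(n\sqrt{\delta_n})\le C\sqrt{\delta_n}$. Integrating the tail gives $\mathbb E\zeta'\le C\sqrt{\delta_n}$.

Fix $h\in\mathcal H$. Near-minimality of $\tilde h$ gives
$$\|\tilde h-h^*\|_{\rm ms}\le\|h-h^*\|_{\rm ms}+2\zeta'+C\sqrt{\delta_n},$$
and so $\mathbb E\|\tilde h-h\|_{\rm ms}\le C(\|h-h^*\|_2+\sqrt{\delta_n})$. Apply Lemma 12 to $\tilde h-h$. Adding $\|\psi_h-\psi\|_2\le C\|h-h^*\|_2$ and the held-out error $Cn^{-1/2}$ proves the upper bound.

For the lower bound, consider the functions $h_j(v)=\Delta_{2,\epsilon}(a-2j\epsilon)$ for $0\le j<\lfloor1/(4\epsilon)\rfloor$. They belong to $\mathcal H$. Their dose–response curves have disjoint supports and $L^2$ norm $c\epsilon^{3/2}$. The divergence of each $P_{h_j}^n$ from $P_0^n$ is at most $Cn\epsilon^3$. Take $\epsilon=c_1\delta_n^{1/3}$ with $c_1$ small. The divergence is then less than one tenth of the logarithm of the number of hypotheses. The multiple-hypothesis bound (Tsybakov, 2009, Theorem 2.5) gives expected error at least $c\epsilon^{3/2}\asymp\sqrt{\delta_n}$. ∎

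### A.6 The example

**Proof of Proposition 5.** *(a)* Assumption 1 holds because $p(v\mid z)$ is a mixture of the densities $p(a\mid u)p(w\mid u)$, whose derivatives in $v$ are bounded uniformly in $u$.

For Assumption 2, the Hahn–Banach theorem reduces the claim to showing that a continuous linear functional $\mathcal D$ on $C^s(Q)$ that annihilates every $\Phi_g$ is zero. For $g=k((a_0,z_0),\cdot)$,
$$\Phi_g(a,w)=c\int e^{-|u-z_0|^2/4}\,e^{-(a-a_0)^2/2}\,p(a\mid u)\,p(w\mid u)\,du .$$
Gaussian convolution is injective. By continuity in $u$, it follows that
$$\mathcal D\big[e^{-(a-a_0)^2/2}\,p(a\mid u)\,p(w\mid u)\big]=0$$
for every $a_0$ and every $u$ in the cube.

Fix $u$ and differentiate repeatedly in $a_0$ at $0$. The resulting functions of $a$ span all polynomials times one positive smooth function, and this span is dense in $C^s[-1,1]$. Thus $\mathcal D[a^je^{u\cdot w-|w|^2/2}]=0$ for all $j$ and all $u$ in the cube. Differentiating in $u$ at $0$ shows that $\mathcal D$ annihilates every polynomial times $e^{-|w|^2/2}$. These functions are dense in $C^s(Q)$, so $\mathcal D=0$.

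*(b)* Suppose $q^*$ exists, and put $\bar q(a,u)=\mathbb E[q^*(a,Z)\mid U=u]$. The defining equation becomes
$$\int\{\bar q(a,u)\,p(a\mid u)-\pi(a)\}\,p(w\mid u)\,du=0\quad\text{for almost every }(a,w).$$
Uniqueness of the Laplace transform gives $\bar q(a,u)=\pi(a)/p(a\mid u)$ almost everywhere. For almost every $a$, the left side is a Gaussian convolution that converges absolutely for almost every $u$ in the cube. It is therefore analytic in the interior of the cube. The right side is continuous but not differentiable at $u_1=0$ whenever $a\pi(a)\ne0$. This is a contradiction.

*(c)* The function $\vartheta$ is smooth, so Assumption 1 holds as before. If $\mathbb E[f(V)\mid S]=0$, Gaussian deconvolution gives $\int f(a,w)e^{u\vartheta(w)}dw=0$ for almost every $a$ and all $u\in[-1,1]$. Since $\vartheta$ is injective, $f=0$, which is ordinary completeness.

Finally, choose $h_0,h_1\in\mathcal H_2$ with $h_1-h_0=\Delta_{3,\epsilon}(w)$. This difference is supported on $[0,3\epsilon]$ and has integral zero by (8). Hence $|\bar h_1-\bar h_0|\le Ce^{-1/(3\epsilon)}$. For $\epsilon=1/(2\log n)$, the divergence between $P_{h_0}^n$ and $P_{h_1}^n$ is bounded. The two-point bound gives expected error at least $c\epsilon^{3/2}\asymp(\log n)^{-3/2}$. ∎
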